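# Tiny data without coresets: $j+1$ constant-size fits suffice for every family of $j$-dimensional shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider fitting $n$ points in $\mathbb R^d$, under the sum of squared distances, by a shape from an arbitrary family of $j$-dimensional semialgebraic shapes of bounded complexity. We prove that this task reduces to $O(\log n)$ weighted instances of the same problem, each of a size independent of $n$ and $d$. The union of $j+1$ of their solutions costs at most $1+\varepsilon$ times as much as the best single shape. The reduction takes $O(nd+n\log^2 n)$ time, uses the solver as a black box and assumes nothing about the points. In particular, it applies to problems that have no coresets. The previous general reduction returns $\Theta(\log n)$ shapes.

The number $j+1$ is optimal. With $t\le j$ shapes, the required instance size is $n^{1/t}$ up to a logarithmic factor. Under the Exponential Time Hypothesis, no fixed polynomial running time suffices with $j$ shapes, even for algorithms that are not reductions.

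We obtain near-linear time $(1+\varepsilon)$-approximations for projective clustering with $(j+1)k$ flats in place of $k$, and for nonnegative matrix factorization with $k^3$ components in place of $k$. For clustering under any Bregman divergence in fixed dimension $d$, we obtain the same with $(d+1)k$ centers.

## 1 Introduction

**Tiny data.** Feldman, Schmidt and Sohler [17] studied how far a least squares problem on $n$ points in $\mathbb R^d$ can be shrunk when both $n$ and $d$ are huge. They showed that $d$ can always be made constant if the fitted shape spans a subspace of constant dimension. For $k$-means and PCA they also made $n$ constant. The tool was a *coreset*, a small weighted set on which every candidate solution has about the right cost. Any algorithm, however slow, can then be run on the coreset.

Their paper pursues the same goal for projective clustering, for constrained problems such as nonnegative matrix factorization (NMF), and for Bregman divergences. There the reduction of $n$ comes with restrictions: integer coordinates, constraints on the subspace but not on the coefficients, or a divergence that is similar to a squared norm.

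**The obstacle.** Outside such special cases, coresets often do not exist. Two planes in $\mathbb R^3$ are a counterexample [21]. So is one triangle in the plane: among $n$ points in convex position, a triangle can cover any $n-1$ and miss the last, so no point can be dropped. For NMF the obstacle is also computational. Under the Exponential Time Hypothesis (ETH), no finite approximation factor with $k$ components is possible in time $(nd)^{o(k)}$ [2].

The known general remedy is to return several shapes. One fits a small sample, discards the best fitted half of the points and repeats [15, 16]. This gives $\Theta(\log n)$ shapes, so the model grows with the data.

**This paper.** We determine the exact price of working with tiny data. If the shapes have dimension $j$, then $j+1$ shapes, each fitted to a constant number of points, are as good as the best single shape up to a factor $1+\varepsilon$. In general $j$ shapes are not. The number $j+1$ does not depend on $n$, $d$, $\varepsilon$, the number of parameters of the family, or the constraints imposed on it.

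A set of $k$ centers has dimension $0$, so one solution suffices for $k$-means. Two suffice for any family of curves, and three for any family of surfaces.

## 2 Related work

**Coresets.** The dimension reduction of [17] was sharpened in [11] and extended to other powers of the distance in [34]. For clustering with point centers, the coreset size is now known up to logarithmic factors; see [22] and the references there.

**General shapes.** The closest earlier result is the bicriteria framework of Feldman and Langberg [16], which builds on [15]. It applies to function families of bounded dimension, works with small samples and loses a factor $1+\varepsilon$ in cost. It multiplies the number of shapes by $O(\log n)$.

**Projective clustering.** For $k$ flats of dimension $j$, a $(1+\varepsilon)$-approximation can be computed in time $d\,n^{\mathrm{poly}(jk/\varepsilon)}$ [12]. Near-linear time is possible on a polynomial grid [37, 17, 35], or for arbitrary points with $O(k\log n)$ flats [16].

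**Constrained factorization.** Exact NMF takes time $(2^knd)^{O(k^2)}$ [2, 28], and minimizing the Frobenius error is strongly NP-hard for $k=2$ [36]. If the optimal error is $\delta\|A\|_F$, the algorithm of [2] reaches error $O(\delta^{1/2}k^{1/4})\|A\|_F$. Constraints on the subspace are treated in [6], and approximation schemes for binary matrices appear in [3, 18, 38]. We know of no published near-linear time algorithm for NMF with a relative error guarantee and a number of components that depends only on $k$.

**Bregman divergences.** The coresets of [1, 17, 26] assume $\mu$-similarity, and [17] asks how this assumption can be relaxed. Without it, an exact algorithm takes time $n^{O(k^2d)}$ (see [7]), and the Kullback–Leibler divergence has an $O(\log n)$-approximation [8].

**Techniques.** Reweighting around a small sample is due to Clarkson [9]. Capped weights come from smooth and agnostic boosting [13, 31, 24]. Moran and Yehudayoff [29] boost and then sparsify to obtain sample compression schemes. For covering problems, where the optimum is zero, the number $j+1$ is closely related to Matoušek's fractional Helly theorem [27].

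Lemma 7.2 is the Clarkson–Shor argument [10]. Lemma 7.1 is a weak, abstract counterpart of Sharir's bound on envelopes [32], and its proof uses the bounded alternation argument from model theory [33]. Our contribution is a reduction with relative error for unbounded costs, together with the exact number of shapes it needs.

## 3 Background and Notation

**Shapes.** A set $Y\subseteq\mathbb R^v$ has *complexity* $\Delta$ if $v\le\Delta$ and $Y$ is a Boolean combination of at most $\Delta$ polynomial inequalities of degree at most $\Delta$. The coefficients are arbitrary reals.

DEFINITION 1. *A* shape of complexity $\Delta$ *in $\mathbb R^d$ is a nonempty set $S=\{Xy: y\in Y\}$, where $Y\subseteq \mathbb R^v$ has complexity $\Delta$ and $X\in\mathbb R^{d\times v}$. Its* dimension *is its dimension as a semialgebraic set. It is a* cone *if it is closed under multiplication by positive scalars.*

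For example, a union of $k$ flats of dimension $j$ has dimension $j$ and complexity $\mathrm{poly}(j,k)$, whatever $d$ is.

Let $\mathrm{dist}(p,S)=\inf_{x\in S}\|p-x\|$. For a finite set $Q$ with positive weights $\omega$, let $\mathrm{cost}(Q,S)=\sum_{p\in Q}\omega(p)\,\mathrm{dist}^2(p,S)$. The input $P$ consists of $n\ge2$ points of weight one.

DEFINITION 2. *Let $\mathcal S$ be a family of shapes of complexity $\Delta$ and let $\alpha\ge1$. An $\alpha$-solver for $\mathcal S$ receives a weighted set $Q$ and returns a shape $S$ of complexity $\Delta$ with $\mathrm{cost}(Q,S)\le\alpha\,\mathrm{cost}(Q,S')$ for all $S'\in\mathcal S$.*

Usually $S\in\mathcal S$, but Section 10 uses the extra freedom. The family $\mathcal S$ itself need not have a short description.

**Model.** Upper bounds are for the real RAM with random numbers and roots of polynomials of constant degree. Subscripts in $O_\Delta(\cdot)$ name the parameters on which the hidden constant depends.

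**Semialgebraic sets.** By quantifier elimination, a set defined by a first-order formula of bounded size has bounded complexity, and an optimization problem of bounded size can be solved in constant time [5]. We also use three counting bounds.

- **(F1)** $N\ge v$ polynomials of degree at most $g$ in $v$ variables have at most $(c_0gN/v)^v$ sign vectors, for an absolute constant $c_0$ [5, 20].
- **(F2)** On a set of complexity $\Delta$ and dimension at most $j$, any $N\ge1$ sets of complexity $\Delta$ induce $O_\Delta(N^j)$ membership vectors. This follows by applying (F1) on each cell of a cylindrical decomposition [5].
- **(F3)** Suppose that membership in a set with $v$ real parameters is a fixed Boolean combination of $N$ polynomial conditions of degree at most $g$ in the parameters. Then these sets have VC-dimension $O(v\log(2gN))$ [20].

**Sampling.** The *pseudo-dimension* of a class of functions $h$ is the VC-dimension of the sets $\{(x,y):h(x)>y\}$. Consider a class of $[0,1]$-valued functions of pseudo-dimension at most $D$, where $D\ge1$, and let $0<\varepsilon,\eta\le1/10$. Write $\pi(h)$ for the mean of $h$ under a distribution $\pi$, and $\hat\pi(h)$ for its mean on $s$ independent samples.

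By [25], some $s=O(D\log(1/\eta)/(\varepsilon^2\eta))$ ensures that, with probability at least $1-\eta/8$, every $h$ satisfies $\pi(h)\le(1+\varepsilon)\hat\pi(h)+\eta/8$. Hence any $h$ that is chosen after seeing the sample satisfies

$$\mathbb E\,\pi(h)\le(1+\varepsilon)\,\mathbb E\,\hat\pi(h)+\eta/4. \tag{3.1}$$

## 4 Our results

THEOREM 4.1. *Let $\mathcal S$ be a family of shapes in $\mathbb R^d$ of complexity $\Delta$ and dimension at most $j\le\Delta$, with an $\alpha$-solver, and let $0<\varepsilon<1$. There is a randomized algorithm that, given $P$, calls the solver $O_{\Delta,\varepsilon}(\log n)$ times on weighted sets of at most $s$ points and spends $O_{\Delta,\varepsilon}(nd+n\log^2n)$ further time. It outputs $t$ of the returned shapes. For every $S^*\in\mathcal S$, with probability at least $3/4$,*

$$\mathrm{cost}(P,S_1\cup\dots\cup S_t)\le(1+\varepsilon)\,\alpha\,\mathrm{cost}(P,S^*). \tag{4.2}$$

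*The following choices are possible.*

1. *$t=j+1$ and $s=(2/\varepsilon)^{O_\Delta(1)}$.*
2. *$t=j$ and the same bound on $s$, if $j\ge 1$ and all shapes in $\mathcal S$ and all returned shapes are cones.*
3. *$t=j+2$ and $s=O_\Delta(\varepsilon^{-6}\log(2/\varepsilon))$.*

**Optimality.** With one shape fewer than $j+1$, the instance size jumps from constant to polynomial.

THEOREM 4.2. *Let $1\le t\le j$.*

1. *Guarantee (4.2) can be reached with $t$ shapes and $s=O_{\Delta,\varepsilon}(n^{1/t}\log n)$, using polynomially many calls.*
2. *For infinitely many $n$ there are a family of dimension $t$ and complexity $4t$, an input and a $1$-solver for which any finite approximation factor with $t$ returned shapes requires $s\ge n^{1/t}/t$. This holds for any number of calls on arbitrary weighted sets.*
3. *Assume ETH for randomized algorithms. For every $c$ there is a $\Delta$ such that no algorithm in the bit model solves the following problem in time $O(n^c)$: given $n$ points in $\mathbb R^j$ and an explicit family of complexity $\Delta$, find $j$ shapes of the family whose union is within a finite factor of the best single shape.*

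**Projective clustering.** All algorithms below succeed with probability at least $3/4$.

COROLLARY 4.1. *For arbitrary $P\subseteq\mathbb R^d$, one can find in time $O_{j,k,\varepsilon}(nd+n\log^2n)$ a set of $(j+1)k$ flats of dimension $j$ that costs at most $1+\varepsilon$ times as much as the best $k$ such flats. With $2(j+1)k$ flats, instances of size $\sigma=\mathrm{poly}(j,k,1/\varepsilon)$ suffice, and the time is $(nd+n\log^2n)\,\sigma^{O(1)}+2^{\sigma^{O(1)}}d\log n$.*

**Curves, dictionaries and decoders.** Fix compact semialgebraic sets $\Theta$ and $\mathcal Z$ with $\dim\mathcal Z\le j$, and a continuous semialgebraic map $g:\Theta\times\mathcal Z\to\mathbb R^v$. For a given $\rho$, a *decoder* is a map $z\mapsto Wg(\theta,z)$ with $\theta\in\Theta$, $W\in\mathbb R^{d\times v}$ and $\|W\|_F\le\rho$. Examples are splines with a fixed number of control points ($j=1$), dictionaries with bounded $j$-sparse codes, and ReLU networks with a $j$-dimensional code and fixed hidden layers.

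COROLLARY 4.2. *In time $O_{g,\varepsilon}(nd+n\log^2n)$ one can find $j+1$ decoders such that the union of their images costs at most $1+\varepsilon$ times as much as the image of the best decoder.*

**Constrained factorization.** Let $\mathcal X,\mathcal Y\subseteq\mathbb R^k$ be nonempty sets of complexity $\Delta$. A product $UV$ is *legal* if the rows of $U$ lie in $\mathcal X$ and the columns of $V$ lie in $\mathcal Y$.

THEOREM 4.3. *Let $A\in\mathbb R^{n\times d}$. The following can be computed in time $O_{\Delta,\varepsilon}(nd+(n+d)\log^4(nd))$.*

1. *For compact $\mathcal X,\mathcal Y$: a partition of $A$ into at most $(\dim\mathcal X+1)(\dim\mathcal Y+1)$ submatrices and a legal product for each. The total squared error is at most $(1+\varepsilon)\min\|A-UV\|_F^2$, where the minimum is over legal products.*
2. *For $\mathcal X=\mathcal Y=\mathbb R^k_{\ge0}$: nonnegative matrices $U',V'$ of inner dimension $k^3$ with*
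$$\|A-U'V'\|_F^2\le(1+\varepsilon)\min_{U\in\mathbb R_{\ge0}^{n\times k},\,V\in\mathbb R_{\ge0}^{k\times d}}\|A-UV\|_F^2 .$$

If $\mathcal X$ and $\mathcal Y$ are finite, there is a single submatrix. Part 1 is then an ordinary approximation scheme for factors over any finite alphabet and any real matrix $A$.

**Bregman divergences.** Let $\phi$ be convex and differentiable on an open convex set $\Omega\subseteq\mathbb R^d$, and let $d_\phi(p,c)=\phi(p)-\phi(c)-\langle\nabla\phi(c),p-c\rangle$.

THEOREM 4.4. *Given $P\subseteq\Omega$, one can find a set $C$ of $(d+1)k$ centers for which $\sum_{p\in P}\min_{c\in C}d_\phi(p,c)$ is at most $1+\varepsilon$ times the optimum for $k$ centers. This takes $O_{d,k,\varepsilon}(n\log^2n)$ operations and evaluations of $\phi$ and $\nabla\phi$. The constant does not depend on $\phi$.*

**Scope.** These are bicriteria results, as Theorem 4.2 requires in this generality. That theorem concerns the class of all families, and a particular family may need fewer shapes. The constants in parts 1 and 2 of Theorem 4.1 come from Ramsey's theorem and are very large. Part 3 and the second half of Corollary 4.1 do not use it.

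## 5 Outline of the Algorithm

The algorithm has three steps.

1. Project $P$ to a subspace of constant dimension (Section 8).
2. For $O(\log n)$ rounds, sample a constant number of points, favoring those that earlier shapes fitted badly. Call the solver and append its answer to a list (Section 6).
3. Draw $t$ shapes from the list at random. Repeat $O(1/\varepsilon)$ times and keep the best union (Section 7).

Every single shape on the list may have enormous cost. What we can control is the average cost after each point has capped its worst $\gamma$-fraction of the list, for a small constant $\gamma$.

It remains to find a few shapes such that no point has all of them in its worst fraction. A union bound over the points would need $\log n$ shapes. But the points lie close to the unknown shape $S^*$, which has only $j$ degrees of freedom. We show that these are too few to make $j+1$ random shapes bad at once.

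## 6 A List of Solutions from Tiny Instances

This section uses no geometry. Let $\mathcal F$ be a class of functions $P\to[0,\infty)$ such that the sets

$$\{(p,u)\in P\times\mathbb R: f(p)>u+r\},\qquad f\in\mathcal F,\ r\in\mathbb R, \tag{6.3}$$

have VC-dimension at most $D$. Let $f^*:P\to[0,\infty)$ be unknown and put $Z=\sum_pf^*(p)$. An *oracle* receives weights $\omega\ge0$ supported on at most $s$ points. It returns some $f\in\mathcal F$ with $\sum_p\omega(p)f(p)\le\sum_p\omega(p)f^*(p)$.

Fix $\gamma>0$. For a list $f_1,\dots,f_T$ define

$$z_p(u)=\frac{|\{i:f_i(p)>u\}|}{T},\qquad b_p=\min\{u\ge0:z_p(u)\le\gamma\}.$$

The *capped cost* of the list is

$$\Gamma=\sum_p\int_0^{b_p}z_p(u)\,du=\frac1T\sum_i\sum_p\min\{f_i(p),b_p\}.$$

Since $z_p(u)>\gamma$ for $u<b_p$, we have

$$\gamma\sum_pb_p\le\Gamma. \tag{6.4}$$

LEMMA 6.1. *Let $0<\varepsilon,\gamma\le1/10$. For some*
$$s=O\Big(\frac{D\log(1/(\varepsilon\gamma))}{\varepsilon^3\gamma}\Big)\quad\text{and}\quad T=O\Big(\frac{\log(n/(\varepsilon\gamma))}{\varepsilon^2\gamma}\Big),$$
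*an algorithm with $O(T/\varepsilon)$ oracle calls finds, with probability at least $9/10$, a list of length $T$ with $\Gamma\le(1+8\varepsilon)Z$. For each call it evaluates the answer on $P$ and spends $O(nT+s\log(nT))$ further time.*

*Proof.* Put $\eta=\varepsilon\gamma/2$ and $T=\lceil\ln(4n^2/(\varepsilon\gamma))/(\varepsilon\eta)\rceil$, and take $s$ as in (3.1). We build several lists and return the one of least capped cost.

*First stage: finding the scale.* Every point has a counter $M_p$, initially $0$. In round $i=1,\dots,T$, draw $s$ points with probabilities proportional to $2^{M_p}$. Call the oracle with weight one on each distinct sampled point. Let $f_i$ be the answer and $R_i$ its maximum on the sample, so that $R_i\le Z$. Increase $M_p$ by one for every $p$ with $f_i(p)>R_i$.

The indicator of $f_i(p)>R_i$ vanishes on the sample, and such indicators have pseudo-dimension at most $D$. By (3.1), each round multiplies $\sum_p2^{M_p}$ by at most $1+\eta/4$ in expectation. Thus the probability that some $M_p$ ends above $\eta T$ is at most
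$$ne^{\eta T/4}2^{-\eta T}\le n2^{-\eta T/2}\le1/40.$$

Let $R=\max_iR_i\le Z$. If all $M_p\le\eta T$, then all $b_p\le R$, and so $\Gamma\le nR$. This list suffices when $nR\le Z$. The algorithm runs the second stage whenever $R>0$, and in its analysis we may assume

$$0<R\le Z<nR. \tag{6.5}$$

*Second stage: the rounds.* Let $\lambda=4nR/\gamma$ and $w(x)=\min\{1,e^{\varepsilon x}\}$. Start a new list. After $i$ rounds, define for $0\le u<\lambda$

$$x_i(p,u)=|\{l\le i:f_l(p)>u\}|-\eta i-\eta T .$$

As a function of $u$, the weight $w(x_i(p,u))$ is a non-increasing step function that is bounded by $1$. Hence we can write
$$w(x_i(p,u))=\sum_a\kappa(p,a)\,\mathbf 1[u<a],\qquad\kappa(p,a)\ge0,\qquad\sum_a\kappa(p,a)\le1,$$
where $a$ runs over at most $i+1$ breakpoints in $(0,\lambda]$. Let
$$W=\sum_p\int_0^\lambda w(x_i(p,u))\,du=\sum_{p,a}a\,\kappa(p,a).$$

Draw $s$ pairs $(p,a)$ from the distribution $\pi(p,a)=a\,\kappa(p,a)/W$. Each drawn pair adds $1/a$ to the weight $\omega(p)$. The oracle's answer for these weights is $f_{i+1}$.

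*The effect of one round.* Condition on the first $i$ rounds. For $f\in\mathcal F$ let $h_f(p,a)=\min\{1,f(p)/a\}$. The condition $h_f(p,a)>y$ is false for $y\ge1$ and says $f(p)>ay$ otherwise. So these functions have pseudo-dimension at most $D$. The oracle's guarantee gives
$$\hat\pi(h_{f_{i+1}})\le\hat\pi\big(f_{i+1}(p)/a\big)\le\hat\pi\big(f^*(p)/a\big),$$
and the right side has expectation $\sum_{p,a}\kappa(p,a)f^*(p)/W\le Z/W$. Now put
$$G=\sum_p\int_0^\lambda w(x_i(p,u))\,\mathbf 1[f_{i+1}(p)>u]\,du=\sum_{p,a}\kappa(p,a)\min\{a,f_{i+1}(p)\}.$$
Then $G=W\pi(h_{f_{i+1}})$, and (3.1) yields

$$\mathbb E\,G\le(1+\varepsilon)Z+\eta W/4. \tag{6.6}$$

*The potential.* Let $\psi(x)=\int_{-\infty}^xw(y)\,dy$ and $\Phi_i=\sum_p\int_0^\lambda\psi(x_i(p,u))\,du$. The function $w$ is non-decreasing and satisfies $w(x+y)\le e^{\varepsilon y}w(x)$ for $y\ge0$. Therefore
$$\psi(x-\eta)\le\psi(x)-\tfrac\eta2w(x)\qquad\text{and}\qquad\psi(x-\eta+1)\le\psi(x-\eta)+e^\varepsilon w(x).$$
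It follows that $\Phi_{i+1}-\Phi_i\le e^\varepsilon G-\eta W/2$. By (6.6), the expected increase is at most $e^\varepsilon(1+\varepsilon)Z$.

The choice of $T$ gives $\Phi_0=n\lambda e^{-\varepsilon\eta T}/\varepsilon\le R\le Z$. As $T\ge1/\varepsilon$, we get $\mathbb E\,\Phi_T/T\le(1+4\varepsilon)Z$. By Markov's inequality, with probability at least $\varepsilon/2$,

$$\Phi_T/T\le(1+\varepsilon)(1+4\varepsilon)Z\le2Z. \tag{6.7}$$

*The capped cost.* We have $\psi(x)\ge\max\{x,0\}$ and $x_T(p,u)=T(z_p(u)-\varepsilon\gamma)$. For $u<b_p$ the latter is at least $(1-\varepsilon)Tz_p(u)$. Hence
$$\Phi_T/T\ge(1-\varepsilon)\sum_p\int_0^{\min\{b_p,\lambda\}}z_p(u)\,du .$$
Assume (6.7). If some $b_p\ge\lambda$, the right side would be at least $(1-\varepsilon)\gamma\lambda$, which exceeds $2Z$ by (6.5). So all $b_p<\lambda$, and
$$\Gamma\le\frac{(1+\varepsilon)(1+4\varepsilon)}{1-\varepsilon}Z\le(1+8\varepsilon)Z.$$
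We run the second stage $\lceil6/\varepsilon\rceil$ times. All runs fail with probability at most $e^{-3}<1/20$. For the time bound, keep the breakpoints of each point sorted and sample by binary search in prefix sums. □

## 7 Choosing $j+1$ Members of the List

DEFINITION 3. *A class $\mathcal H$ of real functions on a set $X$ has* order $j$ *with constant $c$ if, for any $N\ge1$ pairs $(h_l,h_l')$ from $\mathcal H$, the vector $\big(\operatorname{sign}(h_l(x)-h'_l(x))\big)_{l\le N}$ takes at most $cN^j$ values as $x$ ranges over $X$.*

Let $h_1,\dots,h_M\in\mathcal H$, with repetitions allowed. A set $I$ of indices is *exposed* if $I=\{i:h_i(x)>r\}$ for some $x\in X$ and $r\in\mathbb R$. The pair $(x,r)$ has $j+1$ degrees of freedom, so a constant fraction of all $(j+1)$-sets might seem able to be exposed. The next lemma rules this out.

LEMMA 7.1. *If $\mathcal H$ has order $j$ with constant $c$, then the number of exposed sets of size $j+1$ is $O_{c,j}(M^{j+1-\beta})$ for some $\beta=\beta(c,j)>0$.*

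*Proof.* Choose $q\ge 1$ with $2^q>cq^j$. Then choose $v>2q$ with

$$(v-2)^{j+1}>c\,((j+1)v)^j\,(2q)^{j+1}. \tag{7.8}$$

By Ramsey's theorem there is a $w$ such that every coloring of the $2q$-subsets of a $w$-set with $2^{3^q}$ colors has a monochromatic subset of size $v$.

We claim that there are no disjoint index sets $J_0,\dots,J_j$ of size $w$ all of whose transversals are exposed. A theorem of Erdős [14] says that a $(j+1)$-uniform hypergraph on $M$ vertices without such a complete $(j+1)$-partite subhypergraph has $O_{j,w}(M^{j+1-1/w^j})$ edges. So the claim proves the lemma.

Suppose that $J_0,\dots,J_j$ exist. Color a tuple $i_1<\dots<i_{2q}$ by the set of all vectors
$$\big(\operatorname{sign}(h_{i_{2l-1}}(x)-h_{i_{2l}}(x))\big)_{l\le q},\qquad x\in X.$$
Every color that occurs contains at most $cq^j<2^q$ vectors. Shrink each $J_g$ to a monochromatic subset of size $v$, listed in increasing order. Call an index a *peak at $x$* if it has a predecessor and a successor in its list, and its function is strictly larger at $x$ than both of theirs.

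Each $J_g$ has fewer than $2q$ peaks at any $x$. Otherwise, by taking every second peak, we find $q$ disjoint triples of the form (predecessor, peak, successor). In each triple, the first two indices give the sign $-$ and the last two give the sign $+$. So every vector in $\{-,+\}^q$ belongs to the color of some $2q$-tuple of $J_g$. All these tuples have the same color, which would then contain $2^q$ vectors.

Now consider the $(v-2)^{j+1}$ transversals that avoid the ends of the lists. If $(x,r)$ exposes one of them, then each of its members is a peak at $x$. The peaks at $x$ are determined by the comparisons between consecutive members of the lists, and there are fewer than $(j+1)v$ such comparisons. They have at most $c((j+1)v)^j$ sign vectors. Each sign vector allows fewer than $(2q)^{j+1}$ transversals of peaks. This contradicts (7.8). □

Fix a list of functions from $\mathcal H$. A pair $(x,r)$ is *light* if at most a $\gamma$-fraction of the list has $h(x)>r$. Functions $h_1,\dots,h_t$ *miss* the pair if $h_g(x)>r$ for all $g$. Random members of a list are always uniform and independent.

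LEMMA 7.2. *Let $M=\lfloor1/(2\gamma)\rfloor\ge t$, and suppose that any $M$ functions from $\mathcal H$ have at most $E$ exposed sets of size $t$. Then $t$ random members of the list miss some light pair with probability at most $2E/\binom Mt$.*

*Proof.* Call this probability $\delta$. Draw $M$ random members and fix a set $I$ of $t$ indices. With probability $\delta$, the functions indexed by $I$ miss a light pair $(x,r)$, which we choose depending only on them. All other functions are at most $r$ at $x$ with conditional probability at least $1-\gamma M\ge1/2$. In that case $I$ is exposed. Summing over $I$ gives $\frac\delta2\binom Mt\le E$. □

We return to the notation of Section 6.

LEMMA 7.3. *Let $c_p\ge b_p$ for all $p\in P$. Suppose that, with probability at least $1-\varepsilon/4$, $t$ random members $f_1',\dots,f_t'$ of the list satisfy $\min_gf'_g(p)\le c_p$ for all $p$. Then, with probability at least $9/10$, the best of $\lceil10/\varepsilon\rceil$ such draws satisfies*
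$$\sum_p\min_gf_g'(p)\le(1+\varepsilon)\Big(\Gamma+\gamma^t\sum_p(c_p-b_p)\Big).$$

*Proof.* Let $Y=\sum_p\min\{c_p,f_1'(p),\dots,f_t'(p)\}$. Then
$$\mathbb E\,Y=\sum_p\int_0^{c_p}z_p(u)^t\,du\le\Gamma+\gamma^t\sum_p(c_p-b_p).$$
By Markov's inequality, $Y\le(1+\varepsilon)\mathbb E\,Y$ with probability at least $\varepsilon/2$. By assumption, $Y=\sum_p\min_gf'_g(p)$ with probability at least $1-\varepsilon/4$. So each draw succeeds with probability at least $\varepsilon/4$. □

## 8 Dimensionality Reduction and Proof of Theorem 4.1

We need the main theorem of [17] for a subspace that can be computed in linear time. This variant is not new in substance (compare [11]), and we include its short proof.

LEMMA 8.1. *Let $m=\Delta+\lceil t\Delta/\varepsilon^2\rceil$. In time $nd\cdot\mathrm{poly}(m)$ one can project $P$ to a multiset $P'$ in a subspace of dimension at most $m$, so that the following holds for some $c\ge0$. For every union $C$ of at most $t$ shapes of complexity $\Delta$ and every shape $S^*$ of complexity $\Delta$,*
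$$|\mathrm{cost}(P,C)-\mathrm{cost}(P',C)-c|\le\varepsilon\big(\mathrm{cost}(P,S^*)+\mathrm{cost}(P',C)\big).$$

*Proof.* Let $A$ be the matrix with rows $P$, and let $\tau$ be its Frobenius distance from the matrices of rank at most $\Delta$. Then $\tau^2\le\mathrm{cost}(P,S^*)$. Frequent Directions [19] computes, in one pass and within the stated time, a matrix $B$ with $m$ rows such that
$$0\le\|Ax\|^2-\|Bx\|^2\le\tau^2/(m-\Delta)\quad\text{for all unit vectors }x.$$
Let $\Pi$ be the projection on the row space of $B$. Let $P'$ be the rows of $A\Pi$, and put $E=A(I-\Pi)$ and $c=\|E\|_F^2$. The spectral norm of $E$ is at most $\varepsilon\tau/\sqrt{t\Delta}$.

Let $H$ be any $n\times d$ matrix with rows in $C$. Then
$$\|A-H\|_F^2-\|A\Pi-H\|_F^2-c=2\langle E,(A\Pi-H)(I-\Pi)\rangle .$$
The matrix $(A\Pi-H)(I-\Pi)=-H(I-\Pi)$ has rank at most $t\Delta$. So the right side is, in absolute value, at most
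$$2\varepsilon\tau\|A\Pi-H\|_F\le\varepsilon\big(\tau^2+\|A\Pi-H\|_F^2\big).$$
Take the infimum over $H$ in each of the two resulting inequalities. □

*Proof of Theorem 4.1.* We prove the factor $1+O(\varepsilon)$ for $\varepsilon\le1/10$, which suffices after rescaling $\varepsilon$. Compute $P'$ and put $Z_0=\mathrm{cost}(P',S^*)$.

*The list.* Let $G$ have orthonormal columns that span a subspace. For a shape $S=\{Xy:y\in Y\}$,

$$\mathrm{dist}^2(G\xi,S)=\inf_{y\in Y}\big(\|\xi\|^2-2y^T(X^TG)\xi+y^T(X^TX)y\big). \tag{8.9}$$

Apply this to the subspace that contains $P'$. After quantifier elimination, the condition $\mathrm{dist}^2(G\xi,S)>u+r$ is one of $O_\Delta(1)$ formulas of size $O_\Delta(1)$. Its variables are $\|\xi\|^2$, $X^TG\xi$, $X^TX$, $u+r$ and the coefficients of $Y$. For fixed $(\xi,u)$, these are affine functions of $O_\Delta(m)$ parameters of $(S,r)$. By (F3), the functions $\mathrm{dist}^2(\cdot,S)$ on $P'$ satisfy (6.3) with $D=O_\Delta(m)=O_\Delta(\varepsilon^{-2})$.

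The solver is an oracle for $f^*=\alpha\,\mathrm{dist}^2(\cdot,S^*)$. So Lemma 6.1 gives a list of shapes with $\Gamma\le(1+8\varepsilon)\alpha Z_0$.

*The choice of $\gamma$.* Let $K$ be the closure of $S^*$. Let $\mathcal H$ be the class of functions $\mathrm{dist}(\cdot,S)$ on $K$, over the shapes $S$ that the solver may return. We choose $\gamma\le 1/10$ so that

$(*)$ $\gamma^t\le\varepsilon^2/8$, and $t$ random members of any list from $\mathcal H$ miss a light pair with probability at most $\varepsilon/4$.

The set $K$ lies in a subspace of dimension at most $\Delta$, where it has complexity $O_\Delta(1)$ and dimension at most $j$. Apply (8.9) to this subspace. It shows that the sets $\{x:\mathrm{dist}(x,S)<\mathrm{dist}(x,S')\}$ and $\{(x,r):\mathrm{dist}(x,S)>r\}$ have complexity $O_\Delta(1)$ there. The three parts of the theorem are obtained as follows.

1. By (F2), $\mathcal H$ has order $j$ with constant $O_\Delta(1)$. Lemmas 7.1 and 7.2 give $(*)$ for $t=j+1$ and $1/\gamma=(2/\varepsilon)^{O_\Delta(1)}$.
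2. For cones, comparisons are invariant under positive scaling of $x$. It is enough to count them at the origin and on the unit vectors of $K$, which form a set of dimension at most $j-1$. So $\mathcal H$ has order $j-1$, and $t=j$ works.
3. By (F2) on $K\times\mathbb R$, there are $O_\Delta(M^{j+1})$ exposed sets in total. Lemma 7.2 gives $(*)$ for $t=j+2$ and $1/\gamma=O_\Delta(1/\varepsilon)$.

In each case $\gamma$ does not depend on $S^*$, and Lemma 6.1 gives the stated bound on $s$.

*The union.* For $p\in P'$ let $x_p$ be a nearest point of $K$ and $e_p=\|p-x_p\|$, so that $\sum_pe_p^2=Z_0$. A shape within distance $\sqrt{b_p}$ of $p$ is within distance $\sqrt{b_p}+e_p$ of $x_p$. Hence the pair $(x_p,\sqrt{b_p}+e_p)$ is light.

If $t$ shapes miss no light pair, then every $p$ is within distance $\sqrt{b_p}+2e_p$ of one of them. So Lemma 7.3 applies with
$$c_p=(\sqrt{b_p}+2e_p)^2\le b_p+\varepsilon b_p+8e_p^2/\varepsilon .$$
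By (6.4) and $(*)$, we have $\gamma^t\sum_p(c_p-b_p)\le\varepsilon\Gamma+\varepsilon Z_0$. Thus, with probability at least $4/5$ overall, the output union $C$ satisfies
$$\mathrm{cost}(P',C)\le(1+O(\varepsilon))\,\alpha Z_0.$$

Lemma 8.1 applied to $S^*$ gives $Z_0+c\le\frac{1+\varepsilon}{1-\varepsilon}\mathrm{cost}(P,S^*)$. Applied to $C$, it then gives
$$\mathrm{cost}(P,C)\le(1+O(\varepsilon))\,\alpha\,(Z_0+c)+\varepsilon\,\mathrm{cost}(P,S^*)\le(1+O(\varepsilon))\,\alpha\,\mathrm{cost}(P,S^*).$$

*Running time.* There are $O_{\Delta,\varepsilon}(\log n)$ rounds. In each, we compute $X^TG$ and $X^TX$ in time $O_{\Delta,\varepsilon}(d)$ and evaluate (8.9) in constant time per point. The remaining work per round is $O_{\Delta,\varepsilon}(n\log n)$. □

*Proof of Corollary 4.1.* A $1$-solver tries all partitions of $Q$ into $k$ parts and applies weighted PCA to each part, inside the span of $Q$. The first claim follows from Theorem 4.1.

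For the second claim, take $t=2(j+1)$ in the preceding proof, so that $m=\mathrm{poly}(j,k,1/\varepsilon)$. The squared distance from $G\xi$ to a flat is a quadratic polynomial in $O((j+1)m)$ parameters of the flat. By (F3), $D=\mathrm{poly}(j,k,1/\varepsilon)$.

On each of the $k$ flats of $S^*$, an exposed set is determined by the signs of $kM$ quadratic polynomials in $j+1$ variables. By (F1), $E\le k\,(2c_0kM/(j+1))^{j+1}$. Since $\binom Mt\ge(M/t)^t$, the bound of Lemma 7.2 is at most $2k\,(8c_0k(j+1)/M)^{j+1}$. So $(*)$ holds with $1/\gamma=O(k^2(j+1)/\varepsilon)$, and Lemma 6.1 gives the stated size and time. □

*Proof of Corollary 4.2.* The images of decoders are shapes of bounded complexity and dimension at most $j$. Projecting the columns of $W$ on the span of $Q$ increases neither $\|W\|_F$ nor the cost of $Q$. What remains is to minimize a continuous semialgebraic function over a compact set of bounded complexity. This gives a $1$-solver with running time $O_{g,\varepsilon}(d)$. □

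## 9 Fewer Than $j+1$ Shapes

*Proof of Theorem 4.2.*

*Part 1.* Use the same algorithm with $\gamma=\min\{1/10,(\varepsilon/4n)^{1/t}\}$. By a union bound over the points, Lemma 7.3 applies with $c_p=b_p$. Lemma 6.1 gives the bound on $s$, and Lemma 8.1 transfers the guarantee to $P$ as before.

Both lower bounds use the following observation about subsets $P_1,Y_1,\dots,Y_t$ of $\mathbb R$ and their Cartesian powers:

$$P_1^t\subseteq Y_1^t\cup\dots\cup Y_t^t\quad\Longrightarrow\quad P_1\subseteq Y_g\text{ for some }g. \tag{9.10}$$

Indeed, if $a_g\in P_1\setminus Y_g$ for every $g$, then the point $(a_1,\dots,a_t)$ is not covered.

*Part 2.* Let $P=\{1,\dots,N\}^t$, so that $n=N^t$. The family consists of the cube $S_0=[0,N+1]^t$, which has cost zero, and the shapes
$$S_a=\big([0,N+1]\setminus(a-\tfrac12,a+\tfrac12)\big)^t,\qquad a=1,\dots,N.$$

Let $Q$ have fewer than $N/t$ points. Their nearest points in $S_0$ have fewer than $N$ coordinates in total, so some $S_a$ contains all of these nearest points. This $S_a$ is optimal for $Q$, and the solver returns it. By (9.10), any $t$ such answers have positive cost on $P$.

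*Part 3.* In $q$-SUM we are given $q$ lists of $N$ integers $x_{i,l}$ and must choose one from each list so that the sum is zero. Under ETH this needs time $N^{\Omega(q)}$ for fixed $q$, even for numbers of $O(q\log N)$ bits (compare [30]). To see this, recall that Subset Sum with $\nu$ items of $O(\nu)$ bits needs time $2^{\Omega(\nu)}$, by [23] and the standard reduction. Split the items into $q$ groups and list the subset sums of each group.

Let $q\ge2$ and $|x_{i,l}|<B$ for all $i,l$. Put
$$a_{i,l}=4(iN+l)+\frac{x_{i,l}}{qB},\qquad L=4(q+1)N+4 .$$
Let $P_1$ consist of the endpoints of the intervals $(a_{i,l},a_{i,l}+1)$, together with all multiples of $1/2$ in $[0,L]$ that lie outside these intervals. They are then the only open unit intervals in $[0,L]$ that avoid $P_1$. The input is $P=P_1^j$, of size $n=O(qN)^j$.

For an integer $\sigma$, let $\mathcal S_\sigma$ consist of the shapes
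$$\Big([0,L]\setminus\bigcup_{i=1}^q(\theta_i,\theta_i+1)\Big)^j\quad\text{with}\quad 4iN+3\le\theta_i\le4(i+1)N+1\quad\text{and}\quad\sum_i\theta_i=4\sigma .$$
They have complexity $j(2q+2)$. Such a shape contains $P$ exactly if $\theta_i=a_{i,l_i}$ for some indices $l_i$. Since $|\sum_ix_{i,l_i}|<qB$, the constraint on the sum then says that $\sum_ix_{i,l_i}=0$ and $\sigma=\sum_i(iN+l_i)$.

Run the assumed algorithm for each of the at most $qN$ possible values of $\sigma$. If the $q$-SUM instance has a solution, then the optimum is zero for some $\sigma$, and the $j$ shapes found cover $P$. By (9.10) one of them contains $P$, and its parameters reveal a solution that we can verify. This solves $q$-SUM in time $N^{cj+O(1)}$, which is impossible for large $q$. □

## 10 Constrained Matrix Factorization

Here an instance with few rows is not yet tiny, because it still has a constraint for each of its $d$ columns. We therefore apply Theorem 4.1 twice: to the rows and, inside the solver, to the columns.

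*Proof of Theorem 4.3.* In part 1 let $t=\dim\mathcal X+1$ and $t'=\dim\mathcal Y+1$. In part 2 all shapes below are cones, and we let $t=t'=k$.

All minima below are attained. In part 1 this follows from compactness. In part 2, linear images of an orthant are closed. Moreover, the nonzero columns of $U$ may be normalized, and then $\|UV\|_F$ bounds the corresponding rows of $V$.

*The outer family.* The points are the rows of $A$. The family $\mathcal S$ consists of the shapes $\{xV:x\in\mathcal X\}$, where $V$ has its columns in $\mathcal Y$. They have dimension at most $\dim\mathcal X$, and their least cost is the optimum of the theorem.

*A solver for $\mathcal S$.* Let $Q$ consist of $s$ weighted points. Write them as the rows of a matrix $B$, and let $\Lambda$ be the diagonal matrix of the square roots of their weights. The least cost of $Q$ over $\mathcal S$ is
$$\mu=\min\|\Lambda B-\Lambda UV\|_F^2,$$
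where the minimum is over legal products.

Regard the columns of $\Lambda B$ as $d$ points in $\mathbb R^s$. Let $\mathcal S'$ consist of the shapes $\{\Lambda Uy:y\in\mathcal Y\}$, where $U$ has its rows in $\mathcal X$. They have complexity $\Delta$ and dimension at most $\dim\mathcal Y$, and their least cost is again $\mu$.

On a constant number of weighted points, optimizing over $\mathcal S'$ is a semialgebraic problem of constant size, and we solve it exactly. So Theorem 4.1 gives matrices $U_1,\dots,U_{t'}$ whose shapes together cost at most $(1+\varepsilon)\mu$. Assign every column to a nearest point of their union. This splits $B$ into groups of columns $B_1,\dots,B_{t'}$, and it gives matrices $V_g$ with columns in $\mathcal Y$ such that
$$\sum_{g}\|\Lambda B_g-\Lambda U_gV_g\|_F^2\le(1+\varepsilon)\mu .$$
The solver returns the shape
$$S=\{(x_1V_1,\dots,x_{t'}V_{t'}):x_1,\dots,x_{t'}\in\mathcal X\}\subseteq\mathbb R^d,$$
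with the coordinates put back in their original order. Then $\mathrm{cost}(Q,S)\le(1+\varepsilon)\mu$.

The shape $S$ is a linear image of $\mathcal X^{t'}$. Its complexity is at most $t'\Delta$, independently of $s$, so the choice of the constants is not circular. Its dimension may exceed $\dim\mathcal X$. This does no harm, because Theorem 4.1 restricts only the dimension of the shapes in $\mathcal S$.

*The output.* Theorem 4.1 with $\alpha=1+\varepsilon$ gives $t$ such shapes, whose union costs at most $(1+\varepsilon)^2$ times the optimum. Assign every row of $A$ to a nearest point of this union. We obtain $t$ groups of rows. Each of them has its own $t'$ groups of columns, and each resulting submatrix has a legal product. In part 2, pad the $k^2$ products with zeros and add them, which gives inner dimension $k^3$. Finally, rescale $\varepsilon$.

*Probability and time.* Each call to our solver keeps the best of $O_{\Delta,\varepsilon}(\log\log(4n))$ independent runs. Then all $O_{\Delta,\varepsilon}(\log n)$ calls succeed with probability at least $9/10$. In that event the execution coincides with one in which failed answers are replaced by optimal ones. So it succeeds with probability at least $3/4-1/10$, and the better of two executions succeeds with probability at least $3/4$. One run of the solver takes time $O_{\Delta,\varepsilon}(d\log^2(2d))$, which gives the stated bound. □

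## 11 Streams and parallel machines

The sampling weights of a point in Lemma 6.1 depend only on that point and on the shapes returned so far. Each round can therefore be carried out in one pass with $s$ independent weighted reservoirs. The capped cost and the costs compared in Lemma 7.3 are sums over the points, and Lemma 8.1 needs one pass. Hence Theorem 4.1 can be implemented with $O_{\Delta,\varepsilon}(\log n)$ passes and $O_{\Delta,\varepsilon}(d\log n)$ words of memory, apart from the memory of the solver.

If the points are spread over several machines, their sketches in Lemma 8.1 can be merged [19]. In each round, every machine then sends its total weight and $s$ local samples to a coordinator, and it receives one shape.

## 12 Arbitrary Bregman Divergences

Sections 6 and 7 use neither symmetry nor a triangle inequality. For a Bregman divergence, the function $\phi$ cancels from all comparisons.

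*Proof of Theorem 4.4.* Write $d_\phi(p,c)=\phi(p)-\ell_c(p)$ with $\ell_c$ affine. Let $\mathcal F$ consist of the functions $f_C(p)=\phi(p)-\max_{c\in C}\ell_c(p)$ with $1\le|C|\le k$.

Under the map $(p,u)\mapsto(p,\phi(p)-u)$, each set in (6.3) is the preimage of an intersection of at most $k$ halfspaces of $\mathbb R^{d+1}$. By (F3), $D=O(dk\log(2k))$.

The weighted mean is an optimal center of a cluster [4]. Trying all partitions of the sample therefore gives an oracle for $f^*=f_{C^*}$, where $C^*$ is an optimal solution. Lemma 6.1 gives a list with $\Gamma\le(1+8\varepsilon)\sum_pf_{C^*}(p)$.

The sign of $f_C(p)-f_{C'}(p)$ is determined by the signs of the differences among the at most $2k$ affine functions involved. By (F1), $\mathcal F$ has order $d$ on $P$, with a constant that depends only on $d$ and $k$. By Lemmas 7.1 and 7.2, there is a $\gamma=\gamma(d,k,\varepsilon)$ for which $d+1$ random members of the list miss a light pair with probability at most $\varepsilon/4$.

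The pairs $(p,b_p)$ are light, so Lemma 7.3 applies with $c_p=b_p$. The union of the $d+1$ sets of centers costs at most $(1+\varepsilon)\Gamma$. Rescaling $\varepsilon$ completes the proof. □

## References

[1] M. Ackermann and J. Blömer. Coresets and approximate clustering for Bregman divergences. *SODA*, 2009.

[2] S. Arora, R. Ge, R. Kannan and A. Moitra. Computing a nonnegative matrix factorization – provably. *STOC*, 2012.

[3] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee and D. Woodruff. A PTAS for $\ell_p$-low rank approximation. *SODA*, 2019.

[4] A. Banerjee, S. Merugu, I. Dhillon and J. Ghosh. Clustering with Bregman divergences. *JMLR* 6, 2005.

[5] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Second edition, Springer, 2006.

[6] A. Bhaskara, S. Mahabadi, M. R. Pittu, A. Vakilian and D. Woodruff. Guessing efficiently for constrained subspace approximation. arXiv:2504.20883, 2025.

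[7] J. Blömer, C. Lammersen, M. Schmidt and C. Sohler. Theoretical analysis of the $k$-means algorithm – a survey. arXiv:1602.08254, 2016.

[8] K. Chaudhuri and A. McGregor. Finding metric structure in information theoretic clustering. *COLT*, 2008.

[9] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.

[10] K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.

[11] M. Cohen, S. Elder, C. Musco, C. Musco and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. *STOC*, 2015.

[12] A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2, 2006.

[13] C. Domingo and O. Watanabe. MadaBoost: a modification of AdaBoost. *COLT*, 2000.

[14] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.* 2, 1964.

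[15] D. Feldman, A. Fiat, D. Segev and M. Sharir. Bi-criteria linear-time approximations for generalized $k$-mean/median/center. *SoCG*, 2007.

[16] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.

[17] D. Feldman, M. Schmidt and C. Sohler. Turning big data into tiny data: constant-size coresets for $k$-means, PCA and projective clustering. *SODA*, 2013; *SIAM J. Comput.* 49, 2020.

[18] F. Fomin, P. Golovach, D. Lokshtanov, F. Panolan and S. Saurabh. Approximation schemes for low-rank binary matrix approximation problems. *ACM Trans. Algorithms* 16, 2020.

[19] M. Ghashami, E. Liberty, J. Phillips and D. Woodruff. Frequent Directions: simple and deterministic matrix sketching. *SIAM J. Comput.* 45, 2016.

[20] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

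[21] S. Har-Peled. No coreset, no cry. *FSTTCS*, 2004.

[22] J. Hu, L. Huang, J. Li and B. Xu. Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.

[23] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.

[24] A. Kalai and V. Kanade. Potential-based agnostic boosting. *NIPS*, 2009.

[25] Y. Li, P. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.* 62, 2001.

[26] M. Lucic, O. Bachem and A. Krause. Strong coresets for hard and soft Bregman clustering with applications to exponential family mixtures. *AISTATS*, 2016.

[27] J. Matoušek. Bounded VC-dimension implies a fractional Helly theorem. *Discrete Comput. Geom.* 31, 2004.

[28] A. Moitra. A singly-exponential time algorithm for computing nonnegative rank. arXiv:1205.0044, 2012.

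[29] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM* 63, 2016.

[30] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

[31] R. Servedio. Smooth boosting and learning with malicious noise. *JMLR* 4, 2003.

[32] M. Sharir. Almost tight upper bounds for lower envelopes in higher dimensions. *Discrete Comput. Geom.* 12, 1994.

[33] P. Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015.

[34] C. Sohler and D. Woodruff. Strong coresets for $k$-median and subspace approximation: goodbye dimension. *FOCS*, 2018.

[35] M. Tukan, X. Wu, S. Zhou, V. Braverman and D. Feldman. New coresets for projective clustering and applications. *AISTATS*, 2022.

[36] A. Vandaele. Strong NP-hardness of rank-2 nonnegative matrix factorization. arXiv:2610.21874, 2026.

[37] K. Varadarajan and X. Xiao. A near-linear algorithm for projective clustering integer points. *SODA*, 2012.

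[38] A. Velingker, M. Vötsch, D. Woodruff and S. Zhou. Fast $(1+\varepsilon)$-approximation algorithms for binary matrix factorization. *ICML*, 2023.
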